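# FOURTH-ROOT COMPLEXITY AND REALIZED-VARIANCE BOUNDS FOR ADAPTIVE BENCHMARK EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Benchmark accuracy can be estimated from $k$ adaptively chosen questions, using a surrogate fitted to the same answers. At fixed confidence, the recent guarantee for the Adaptive Surrogate-Augmented Lee–Valiant estimator (ASA-LV) grows like $\sqrt{V\log j}/k$. Here $V$ is the surrogate's cumulative conditional variance and $j$ is the size of a net of the surrogate class. We introduce the *Switch-and-Round estimator* (SAR), which reduces $\sqrt{\log j}$ to $(\log j)^{1/4}$ and needs no additive term in the inverse exploration floor. It also competes with the smallest realized variance in the net. A lower bound shows that the fourth root is optimal and that ASA-LV does not attain it. Separately, we construct an estimator that attains the sharp Lee–Valiant constant $\sqrt2$ under martingale dependence in terms of the *realized* conditional variance. This second result needs no variance envelope or bounded range, and has no iterated-logarithm factor.

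## 1 INTRODUCTION

Grading a model on every question of a benchmark is often too expensive. A cheaper procedure predicts the answers, queries a few of them adaptively, and corrects the predictions by inverse-probability weighting. Refitting the predictor on the queried answers can lower the variance further.

Two statistical difficulties follow. A refitted surrogate may agree with the sample by chance, so that its observed residuals hide its errors. In addition, adaptive querying makes the variance itself random. The standard remedies are a union bound over surrogates and a second union bound over variance levels.

Anonymous (2027) analyze ASA-LV in this way. Their Theorem 1 multiplies the realized variance by the logarithms of both counts, and adds terms inversely proportional to the exploration floor. Their Theorem 2 has the sharp constant $\sqrt2$, but replaces the realized variance by a deterministic envelope.

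We improve both theorems. First, SAR replaces the complexity $\log j$ by $\sqrt{\ell\log j}$, where $\ell=\log(2/\alpha)$ and $\alpha$ is the failure probability. It exploits the fact that answers are binary: on rarely queried questions, a surrogate with small variance can be rounded to recover almost every answer. Second, we remove the envelope from the sharp bound, for arbitrary adapted sequences with a common conditional mean. Third, we prove a matching lower bound for the complexity term, and show that ASA-LV satisfies neither new guarantee.

## 2 RELATED WORK

Our model and notation come from Anonymous (2027), the closest earlier work. Wu et al. (2026a;b) prove asymptotic normality for prediction-guided querying, and Sfyraki & Wang (2026) and Hsu & Shekhar (2026) give sequential analyses of related procedures. Leluc et al. (2022) treat same-sample fitting of linear control variates with bounded importance weights. Lee & Ma (2024) learn the surrogate online and obtain a mean-squared-error oracle inequality. The floor-dependent part of our Theorem 1 is a high-probability, realized-variance counterpart of their inequality. We know of no earlier fourth-root bound, upper or lower, for this problem.

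Several ingredients of SAR are known. Imputing outcomes where importance weights are large is the SWITCH idea of Wang et al. (2017). Our online predictor is exponential weighting with specialists (Freund et al., 1997; Blum & Mansour, 2007). The descent through cutoffs follows Lepski (1991). The lower bound uses the random-chain argument of Lubell (1966).

For independent observations, Catoni (2012) attains the constant $\sqrt2$ with known variance, and Lee & Valiant (2022) attain it with unknown variance; see also van Parys & Zwart (2026). The martingale methods of Wang & Ramdas (2023) and Whitehouse et al. (2024) take moment bounds as inputs. Self-normalized inequalities allow a random variance but pay an iterated logarithm (de la Peña et al., 2004). Hadad et al. (2021) stabilize the variance asymptotically by weighting. For bounded data, Martinez-Taboada & Ramdas (2026) give martingale-valid intervals with Gaussian width under independence.

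Our proof of Theorem 2 uses Catoni's log-quadratic supermartingales, intersection of intervals as in Devroye et al. (2016), and a pointwise inequality suggested by the Hellinger bound of Nishiyama (2020). Its new step is the passage from a fixed variance level to the realized one.

## 3 PROBLEM FORMULATION

The answers $y\in\{0,1\}^n$ are fixed, and the target is $\mu=n^{-1}\sum_i y_i$. In round $t\le k$, a question $I_t$ is drawn from a distribution $Q_t$ on an eligible set $U_t$, and $Y_t=y_{I_t}$ is revealed. Both $Q_t$ and $U_t$ are determined by the history $\mathcal H_{t-1}$ and are logged. The set $U_t$ contains all questions under sampling with replacement, and the unqueried questions under sampling without replacement. Unless stated otherwise, $Q_t(i)\ge\tau/n$ on $U_t$ for some $\tau\in(0,1]$.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$ and $\omega_t(i)=1/\{nQ_t(i)\}\le1/\tau$. For a surrogate $f\in[0,1]^n$, put

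$$B_t(f)=\frac1n\Big[\sum_{i\notin U_t}y_i+\sum_{i\in U_t}f(i)\Big],\qquad z_t(i;f)=B_t(f)+\omega_t(i)\{y_i-f(i)\}.\tag{1}$$

The observed contribution is $Z_t(f)=z_t(I_t;f)$, and $\mathbb E_tZ_t(f)=\mu$ for fixed $f$. Its realized cumulative variance is

$$V_f=\sum_{t=1}^k\sum_{i\in U_t}Q_t(i)\{z_t(i;f)-\mu\}^2\le k/\tau.\tag{2}$$

This formula defines $V_f$ pathwise, also for data-dependent $f$.

Fix a set $\mathcal G$ of $j$ surrogates before querying, and let $V_\star=\min_{g\in\mathcal G}V_g$. A bar denotes a maximum with one, as in $\bar V_f=\max(V_f,1)$. Throughout, $0<\alpha\le1/2$ and

$$\ell=\log(2/\alpha),\qquad m=1+\lceil\log_2(k/\tau)\rceil.$$

Suppose $\mathcal G$ is a sup-norm $\epsilon$-net of a class $\mathcal F$, and $G_F$ is the net point nearest to the fitted surrogate $F\in\mathcal F$. With probability at least $1-\alpha$, Theorem 1 of Anonymous (2027) bounds the error of ASA-LV with calibration mass $c$ by

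$$\frac{2\sqrt{\bar V_{G_F}\ell'}}{k}+\frac{4\ell'}{3\tau k}+\Big(1+\frac1\tau\Big)\epsilon+O\Big(\frac c{\tau k}\Big),\qquad \ell'=\ell+\log m+\log(j+1).\tag{3}$$

## 4 OUR SAR ESTIMATOR

SAR processes the log after querying, so the policy is unchanged. Its complexity parameter and set of scales are

$$\Lambda=\ell+\log m+\sqrt{\ell\log j},\qquad\mathcal B=\{2^{-m},2^{-m+1},\dots,2^m\}.\tag{4}$$

**Implied answers.** For a center $\nu\in\mathbb R$, let $\psi_t(i;f,\nu)=f(i)+\{\nu-B_t(f)\}/\omega_t(i)$. This is the answer that would make the contribution equal to $\nu$:

$$\omega_t(i)\{y_i-\psi_t(i;f,\nu)\}=z_t(i;f)-\nu.\tag{5}$$

**Online prediction.** For $g\in\mathcal G$, set $\phi_1^g=g$. For $t\ge2$, let $\phi_t^g(i)$ be $\psi_t(i;g,Z_{t-1}(g))$ clipped to $[0,1]$. Put $\lambda_t^b(i)=\min\{1,\omega_t(i)/b\}^2$. Starting from $p_1\equiv1$ on $\mathcal G\times\mathcal B$, define

$$\hat\phi_t(i)=\frac{\sum_{g,b}p_t(g,b)\lambda_t^b(i)\phi_t^g(i)}{\sum_{g,b}p_t(g,b)\lambda_t^b(i)},\qquad p_{t+1}(g,b)=p_t(g,b)\,e^{\lambda_t^b(I_t)\{e_t^2-e_t(g)^2\}/2},\tag{6}$$

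where $e_t=Y_t-\hat\phi_t(I_t)$ and $e_t(g)=Y_t-\phi_t^g(I_t)$. The function $\hat\phi_t$ is $\mathcal H_{t-1}$-measurable. For a cutoff $\kappa>0$, its normalized residual is

$$\xi_t(\kappa)=\frac{\omega_t(I_t)}{\kappa}\,e_t\,\mathbf 1\{\omega_t(I_t)\le\kappa\}\in[-1,1].\tag{7}$$

**Assigning a window to each scale.** Let $\bar u$ be the integer with $32^{\bar u}\le\Lambda/\ell<32^{\bar u+1}$. Set $\gamma_{\bar u}=1$, and $\gamma_u=2^u$ for $0\le u<\bar u$. Take consecutive windows of rounds $\mathcal T_{\bar u},\dots,\mathcal T_0$, in this chronological order, with lengths $\lfloor k/(3\gamma_u)\rfloor$. The lengths sum to at most $k$.

Start with $\mathcal B_{\bar u}=\mathcal B$. A scale $b\in\mathcal B_u$ is *settled in window $u$* if

$$\sum_{t\in\mathcal T_u}\xi_t(\gamma_ub)^2\le32^{1-u}\Lambda^2/\ell.\tag{8}$$

The set $\mathcal B_{u-1}$ consists of the $32^u$ largest unsettled members of $\mathcal B_u$, or all of them if there are fewer.

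**Switched contributions.** Given $f$, $\nu$ and $\kappa$, round the implied answers to $\hat y_t(i)=\mathbf 1\{\psi_t(i;f,\nu)\ge1/2\}$ and put

$$\tilde Z_t=\frac1n\Big[\sum_{i\notin U_t}y_i+\sum_{i\in U_t:\,\omega_t(i)\le\kappa}\hat\phi_t(i)+\sum_{i\in U_t:\,\omega_t(i)>\kappa}\hat y_t(i)\Big]+\kappa\,\xi_t(\kappa).\tag{9}$$

**Algorithm 1** Switch-and-Round estimator (SAR)

**Require:** The log, $\mathcal G$, $\alpha$, $\tau$, and a final surrogate $f$.

1. Compute the online predictions and the settled scales. These do not depend on $f$.
2. Set $\nu=1/2$ and $r_b=1400\Lambda b/k$.
3. For $b\in\mathcal B$ in decreasing order, stopping at the first scale that was never settled:
   - Let $u$ be the window of $b$, and let $\tilde\mu$ be the average of (9) over $\mathcal T_u$ with $\kappa=\gamma_ub$.
   - Replace $\nu$ by the point of $[\nu-3r_b,\nu+3r_b]$ nearest to $\tilde\mu$.
4. **return** $\hat\mu(f)=\nu$.

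The algorithm uses $O(knjm)$ arithmetic operations.

## 5 THEORETICAL GUARANTEES

Theorem 1 improves the dependence on the surrogate class. Theorem 2 gives the sharp constant in terms of the realized variance. Below, $C$ denotes a universal constant that may change between occurrences.

**Theorem 1.** *Let $C_0=11200$ and suppose $k\ge C_0\Lambda$. For every answer vector and every query policy of Section 3, with probability at least $1-\alpha$, simultaneously for all $f\in[0,1]^n$,*

$$|\hat\mu(f)-\mu|\le\frac{C_0}{k}\max\Big\{\sqrt{\ell\bar V_\star},\ \min\Big(\sqrt{\Lambda V_f},\ \frac\Lambda\tau\Big)\Big\}.\tag{10}$$

*In particular, however $F$ is fitted,*

$$|\hat\mu(G_F)-\mu|\le\frac{C_0\sqrt{\bar V_{G_F}}}{k}\Big\{\sqrt{\ell+\log m}+(\ell\log j)^{1/4}\Big\}.\tag{11}$$

Compared with (3), bound (11) has $(\ell\log j)^{1/4}$ in place of $\sqrt{\log j}$, and the three additive terms are absent. The floor enters only through $\log m$, which is of order $\log\log(k/\tau)$. When $k<C_0\Lambda$, bound (3) is itself at least a positive universal constant. The proof is in Appendix A.

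**Application to parametric surrogates.** Minkowski's inequality gives $\sqrt{V_\star}\le\inf_{f\in\mathcal F}\sqrt{V_f}+\epsilon\sqrt{k/\tau}$. The $d$-dimensional classes of Anonymous (2027) have $\log j=O(d\log k)$ at $\epsilon=1/k$. At fixed $\alpha$ and $\tau$, bound (10) is therefore

$$O\Big(\frac{\inf_{f\in\mathcal F}\sqrt{V_f}+\sqrt{d\log k}}{k}\Big)=O\Big(\frac1{\sqrt k}+\frac{\sqrt{d\log k}}k\Big).$$

The corresponding rate from (3) is $O(\sqrt{d\log k/k}+d\log k/k)$.

**Why a fourth root appears.** Informally, online prediction handles weights below $\kappa$ at a cost of about $(\sqrt{\ell V_\star}+\kappa\sqrt{\ell\log j})/k$. Above $\kappa$, a wrongly rounded answer forces a large residual, so rounding errors cost at most a constant times $V_f/(\kappa k)$. The second bound is deterministic and needs no union bound over $f$. Balancing the two costs gives $\sqrt{V_f}(\ell\log j)^{1/4}/k$. The windows prevent $\log m$ from multiplying $\log j$.

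The next result applies to general real-valued observations.

**Theorem 2.** *For $k\ge C\ell$ there is a Borel function $T_{k,\alpha}:\mathbb R^k\to\mathbb R$ with the following property. Let $W_1,\dots,W_k$ be any adapted sequence with $\mathbb E_tW_t=\mu$, and suppose that the random variable $V=\sum_t\operatorname{Var}(W_t\mid\mathcal H_{t-1})$ is almost surely finite. Then*

$$\Pr\Big\{|T_{k,\alpha}(W)-\mu|\le\Big(1+C\frac{\log(1+\ell)}\ell+C\frac\ell k\Big)\frac{\sqrt{2V\ell}}k\Big\}\ge1-\alpha.\tag{12}$$

When $V\le k\sigma^2$ almost surely, $\ell\to\infty$ and $\ell/k\to0$, this recovers the radius in Theorem 2 of Anonymous (2027). In general, $V$ can be arbitrarily smaller than its envelope with probability close to one. The constant $\sqrt2$ is already optimal for independent Gaussian observations (Catoni, 2012).

The proof, in Appendix B, projects a pilot estimate onto an interval built from later observations. If the variance grows enormously after the pilot block, the pilot is accurate by itself. Otherwise the pilot block confines $V$ to a few levels.

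**Corollary 1.** *Assume only that $Q_t(i)>0$ on $U_t$. If $\log(2j/\alpha)\to\infty$ and $\log(2j/\alpha)/k\to0$, then with probability at least $1-\alpha$, simultaneously for all $g\in\mathcal G$,*

$$|T_{k,\alpha/j}(Z(g))-\mu|\le(1+o(1))\sqrt{2V_g\log(2j/\alpha)}\,/k.$$

*With $C$ in place of $1+o(1)$, this holds whenever $k\ge C\log(2j/\alpha)$.*

This follows from Theorem 2 by a union bound. It involves neither $m$ nor $\tau$.

## 6 LOWER BOUNDS

Consider any estimator $\hat\mu(f)$ computed from the log and a supplied surrogate $f$. It may be randomized and may know $\mathcal G$ and the policy. Write $\Lambda_0=\ell+\sqrt{\ell\log j}$.

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $\alpha\le1/250$, $j\ge2$, $\tau\in(0,1]$ and $\tau k\ge\ell+\log j$. There are a benchmark size, a set $\mathcal G$ of at most $j$ surrogates, and a nonadaptive policy with floor $\tau$ such that, for every estimator, some answer vector $y\in\mathcal G$ satisfies*

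$$\Pr\Big\{\exists g\in\mathcal G:\ V_g\le\frac{\Lambda_0}{\tau^2}\ \text{ and }\ |\hat\mu(g)-\mu|\ge\frac{c_0\Lambda_0}{\tau k}\Big\}>\alpha.$$

Here $V_\star=0$, and the displayed error is also at least $c_0\sqrt{\Lambda_0\bar V_g}/k$. Thus bound (11) and both branches of the minimum in (10) have the optimal order whenever $\log m=O(\Lambda_0)$. This includes the parametric case $\log j\asymp d\log k$ at fixed $\tau$. For a deterministic estimator and fixed $y$, choosing the offending $g$ is a function of the log, so it is a fitting rule of the kind allowed in (3).

Both improvements require a change of estimator.

**Proposition 1.** *(i) Under the conditions of Theorem 3, there are an instance with $V_\star=0$ and a fitting rule with values in $\mathcal G$ for which, with probability at least $3/4$, the error of ASA-LV is at least $c_0\max\{\sqrt{\bar V_F\log j},\,(\log j)/\tau\}/k$.*

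*(ii) For every fixed calibration mass, block count and $K>0$, there is a sequence as in Theorem 2 on which Lee–Valiant aggregation has error above $K\sqrt V/k$ with probability tending to one as $k\to\infty$.*

Appendix C proves both statements.

## 7 DISCUSSION AND LIMITATIONS

Choosing in advance between Theorem 1 and Corollary 1 gives an error of order

$$\sqrt{\bar V_g\{\Lambda_0+\min(\log m,\log j)\}}\,/k.$$

Under the conditions of Theorem 3, this is optimal except possibly when $\ell\ll\log j\ll(\log m)^2/\ell$. We leave that range open. The lower bound concerns estimators that, like ASA-LV and SAR, must be valid for every fitting rule. An estimator tailored to one known rule may do better.

Our results are theoretical, and we report no experiments. The constant in Theorem 1 is not optimized and is far too large for typical budgets. SAR enumerates the net, and its rounding step needs binary answers. Theorem 2 bounds an error but does not supply an observable interval, and we do not analyze the cost of computing its estimator.

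## A PROOF OF THEOREM 1

Put $A=\Lambda^2/\ell$. Since $A\ge\ell+\log m+\log j$ and $\ell\ge\log4$, we have $A\ge\max\{1,\ell,\log(3mj)\}$. Also $|\mathcal B|\le3m$.

Let $\beta$ be the smallest power of two that is at least $\sqrt{\ell\bar V_\star}/\Lambda$. The latter number lies in $[1/k,\,k/\tau]$. Hence $\beta\in\mathcal B$ and $V_\star/\beta^2\le A$.

### A.1 Loss of the online predictor

**Lemma 1.** *With probability at least $1-\alpha/2$,*

$$\sum_{\kappa\ge\beta}\sum_{t=1}^k\xi_t(\kappa)^2<32A,$$

*where $\kappa$ ranges over powers of two.*

*Proof.* Abbreviate $\lambda_t^b=\lambda_t^b(I_t)$. For $\lambda\in[0,1]$, convexity gives $e^{\lambda x}\le1+\lambda(e^x-1)$. Therefore

$$\sum_{g,b}p_{t+1}(g,b)-\sum_{g,b}p_t(g,b)\le\sum_{g,b}p_t(g,b)\lambda_t^b\big[e^{e_t^2/2}e^{-e_t(g)^2/2}-1\big]\le0.$$

The last step is Jensen's inequality: $e^{-x^2/2}$ is concave on $[-1,1]$, and $e_t$ is the average of the $e_t(g)$ with weights proportional to $p_t(g,b)\lambda_t^b$. Thus $p_{k+1}(g,b)\le3mj$, which means that for every $(g,b)$,

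$$\sum_t\lambda_t^be_t^2\le\sum_t\lambda_t^be_t(g)^2+2\log(3mj).\tag{13}$$

Let $\zeta_t=\min\{1,(Z_t(g)-\mu)^2/b^2\}$. Clipping moves a prediction toward $Y_t$, so (5) gives, for $t\ge2$,

$$\lambda_t^be_t(g)^2\le\min\big\{1,(Z_t(g)-Z_{t-1}(g))^2/b^2\big\}\le2\zeta_t+2\zeta_{t-1}.$$

Consequently $\sum_t\lambda_t^be_t(g)^2\le1+4\sum_t\zeta_t$.

Since $\zeta_t\in[0,1]$, we have $\mathbb E_te^{\zeta_t}\le e^{2\mathbb E_t\zeta_t}$. Markov's inequality for the resulting supermartingale and a union bound show that, with probability at least $1-\alpha/2$,

$$\sum_t\zeta_t\le2V_g/b^2+\ell+\log(3mj)\qquad\text{for all }(g,b).$$

On this event, take $b=\beta$ and a minimizer $g$ of $V_g$. Then $\sum_t\zeta_t\le4A$, and (13) gives $\sum_t\lambda_t^\beta e_t^2\le19A$. Summing a geometric series in (7) gives $\sum_{\kappa\ge\beta}\xi_t(\kappa)^2\le\frac43\lambda_t^\beta e_t^2$. The lemma follows. □

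On the event of Lemma 1, **every $b\in\mathcal B$ with $b\ge\beta$ is settled**. Indeed, fewer than $32^u$ such scales can violate (8) in window $u$. They are larger than every scale below $\beta$, so those still unsettled all pass to the next window. In window $0$, none violates (8).

### A.2 Concentration at settled scales

**Lemma 2.** *With probability at least $1-\alpha/2$, every scale $b$ settled in a window $u$ satisfies, with $\kappa=\gamma_ub$,*

$$\kappa\Big|\sum_{t\in\mathcal T_u}\{\xi_t(\kappa)-\mathbb E_t\xi_t(\kappa)\}\Big|\le208\Lambda b/\gamma_u.\tag{14}$$

*Proof.* Fix $u$ and $b$, write $\xi_t=\xi_t(\kappa)$, and set

$$\theta=\frac{32^u\ell}{2\gamma_u^2\Lambda}\le\frac12,\qquad x_u=\frac{96\cdot32^u\ell}{\gamma_u^4}.$$

Because $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the products of $\exp\{\pm\theta(\xi_t-\mathbb E_t\xi_t)-\theta^2\xi_t^2\}$ are supermartingales. Condition on the history before the window. Outside an event of probability $2e^{-x_u}$,

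$$\Big|\sum_{t\in\mathcal T_u}(\xi_t-\mathbb E_t\xi_t)\Big|\le\theta\sum_{t\in\mathcal T_u}\xi_t^2+\frac{x_u}\theta.$$

Under (8), the right side is at most $(16+192)\Lambda/\gamma_u^2$, which gives (14).

The set $\mathcal B_u$ is determined before window $u$ begins, so a conditional union bound over it is valid. We have $x_{\bar u}>3\Lambda$. For $u<\bar u$, we have $x_u=96\cdot2^u\ell$ and $|\mathcal B_u|\le32^{u+1}$. Since $e^{-\ell}\le1/4$, the total failure probability is at most

$$6me^{-3\Lambda}+\sum_{u\ge0}2\cdot32^{u+1}e^{-96\cdot2^u\ell}\le\tfrac38e^{-\ell}+\tfrac12e^{-\ell}\le\alpha/2.\qquad\square$$

### A.3 Rounding and descent through the scales

Work on the events of Lemmas 1 and 2. The rest of the argument is deterministic, so it applies to all $f$ at once. Let $b_f$ be the smallest power of two that is at least

$$\max\Big\{\sqrt{\ell\bar V_\star}/\Lambda,\ \min\big(\sqrt{V_f/\Lambda},\,1/\tau\big)\Big\}.$$

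Then $b_f\in\mathcal B$ and $b_f\ge\beta$.

**One step.** Suppose Algorithm 1 reaches a scale $b\ge b_f$ with $|\nu-\mu|\le2r_b$. The budget condition gives $2r_b\le b/4$. From (7) and (9),

$$\tilde Z_t-\mu=\kappa\{\xi_t(\kappa)-\mathbb E_t\xi_t(\kappa)\}+\frac1n\sum_{i\in U_t:\,\omega_t(i)>\kappa}\{\hat y_t(i)-y_i\}.\tag{15}$$

If $b\ge1/\tau$, the last sum is empty. Otherwise $V_f\le\Lambda b^2$.

In the latter case, consider $i$ with $\omega_t(i)>\kappa\ge b$ and $\hat y_t(i)\ne y_i$. Since $y_i$ is binary, $|y_i-\psi_t(i;f,\nu)|\ge1/2$. By (5),

$$|z_t(i;f)-\mu|\ge\omega_t(i)/2-b/4\ge\omega_t(i)/4.$$

Therefore

$$\frac1n=Q_t(i)\omega_t(i)\le\frac{16}\kappa Q_t(i)\{z_t(i;f)-\mu\}^2.$$

Summed over the window, the rounding terms in (15) have absolute value at most $16V_f/\kappa\le16\Lambda b/\gamma_u$.

Since $\gamma_u\le\Lambda\le k/3$, the window has at least $k/(6\gamma_u)$ rounds. Together with (14), this gives in both cases

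$$|\tilde\mu-\mu|\le6\cdot224\,\Lambda b/k\le r_b.$$

Thus $|\tilde\mu-\nu|\le3r_b$, and the algorithm moves to $\tilde\mu$. Its new error is at most $r_b=2r_{b/2}$.

**Conclusion of Theorem 1.** At the largest scale, $|\nu-\mu|\le1/2\le2r_{2^m}$. By induction, the error after scale $b_f$ is at most $r_{b_f}$. All later steps together move $\nu$ by at most $3\sum_{b<b_f}r_b\le3r_{b_f}$. Hence $|\hat\mu(f)-\mu|\le5600\Lambda b_f/k$, which implies (10). Bound (11) follows from $V_\star\le V_{G_F}$ and $\ell\le\Lambda$. □

## B PROOF OF THEOREM 2

Auxiliary notation in this appendix is local. Put $X_t=W_t-\mu$ and $\Sigma_t=\sum_{u\le t}\mathbb E_uX_u^2$, so that $V=\Sigma_k$.

We use the following *stopping argument*. Let $v\ge0$ be $\mathcal H_a$-measurable. Since $\Sigma_t$ is predictable, the variables $X_t\mathbf 1\{\Sigma_t\le v\}$, $t>a$, are martingale differences with total conditional variance at most $v$. On $\{\Sigma_{a'}\le v\}$ they agree with $X_t$ up to time $a'$. In particular, for every fixed set of rounds $J\subset(a,a']$,

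$$\mathbb E\Big[\Big(\sum_{t\in J}X_t\Big)^2\mathbf 1\{\Sigma_{a'}\le v\}\,\Big|\,\mathcal H_a\Big]\le v,\qquad\mathbb E\Big[\sum_{t\in J}X_t^2\,\mathbf 1\{\Sigma_{a'}\le v\}\,\Big|\,\mathcal H_a\Big]\le v.\tag{16}$$

### B.1 A pilot with a realized-variance bound

Set $P_0=W_1$. For $i\ge1$ and $q=3^{i-1}$, let $M_i$ and $M_i'$ be the sample means over rounds $(q,2q]$ and $(2q,3q]$. Let $P_i$ be the projection of $P_{i-1}$ onto the interval with center $M_i$ and radius $2|M_i-M_i'|$. The pilot based on $h$ observations is $P=P_r$, where $3^r\le h<3^{r+1}$.

**Lemma 3.** *For every $x>0$, $\Pr\{|P-\mu|>45x\sqrt{\Sigma_h}/h\}\le102/x^2$.*

*Proof.* Put $x_i=2^{r-i}x$. At step $i$, let $S=q(M_i-\mu)$ and $S'=q(M_i'-\mu)$. Consider two implications.

(a) If $\Sigma_{3q}\le36\Sigma_q$, then $\max(|S|,|S'|)\le x_i\sqrt{\Sigma_q}$.

(b) If $|S'|\ge|S|/2$, then $|S|\le x_i\sqrt{\Sigma_{3q}}$.

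By (16) at time $q$ with $v=36\Sigma_q$, implication (a) fails with probability at most $72/x_i^2$. By (16) at time $2q$ with $v=S^2/x_i^2$, implication (b) fails with probability at most $4/x_i^2$. Also $|X_1|\le x_0\sqrt{\Sigma_1}$ fails with probability at most $1/x_0^2$. These probabilities sum to at most $102/x^2$.

Outside these events, we show by induction that

$$|P_i-\mu|\le15x_i\sqrt{\Sigma_{3^i}}/3^i.$$

This holds for $i=0$. Every point of the $i$th interval is within $(|S|+2|S-S'|)/q$ of $\mu$. There are three cases.

- If $\Sigma_{3q}\le36\Sigma_q$, then (a) bounds this distance by $5x_i\sqrt{\Sigma_{3q}}/q$.
- If $\mu$ lies outside the interval, then $2|S-S'|<|S|$. So (b) applies and bounds the distance by $2x_i\sqrt{\Sigma_{3q}}/q$.
- Otherwise $\mu$ lies in the interval and $\sqrt{\Sigma_q}<\sqrt{\Sigma_{3q}}/6$. Then $|P_i-\mu|\le|P_{i-1}-\mu|\le30x_i\sqrt{\Sigma_q}/q\le5x_i\sqrt{\Sigma_{3q}}/q$.

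Taking $i=r$ proves the lemma. □

### B.2 Aggregation at a fixed variance level

Fix integers $L\ge4$ and $N\ge1$, and put $\rho=e^{2L/N}-1$. For a vector $x$, let $\|x\|_*=|\sum_tx_t|+\|x\|_2$. Given $w\in\mathbb R^N$, call $(\nu,s)\in\mathbb R\times(0,\infty)$ *admissible* if, for both signs and all $\theta\in(0,1)$,

$$\sum_{t=1}^N\log\Big\{1-\theta+\theta\Big(1\pm\frac{w_t-\nu}s\Big)^2\Big\}\le L(1+2\theta).\tag{17}$$

By $\log(1+z)\le z$, any set of coordinates with deviation vector $x=(w_t-\nu)_t$ contributes at most

$$\theta\big(2|\textstyle\sum_tx_t|/s+\|x\|_2^2/s^2\big)\tag{18}$$

to the left side. This is at most $2\theta$ when $\|x\|_*\le s$. In particular, $(\nu,s)$ is admissible whenever $s\ge\|w-\nu\|_*$.

**Lemma 4.** *The function $T(w)=\sup\{\nu-\rho s:(\nu,s)\text{ admissible}\}$ is Borel. It satisfies $|T(w)-\nu|\le\rho s$ for every admissible pair. Consequently $|T(w)-\nu|\le\rho\|w-\nu\|_*$ for all $\nu$.*

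*Proof.* Let $(\nu,s)$ and $(\nu',s')$ be admissible, with $\Delta=\nu'-\nu>0$. Apply (17) to the first pair with the plus sign and $\theta=s/(s+s')$. Apply it to the second with the minus sign and $1-\theta$.

Write $a=w_t-\nu+s$ and $a'=\nu'+s'-w_t$. By Cauchy–Schwarz, the product of the two arguments of the logarithms is

$$\frac{(ss'+a^2)(ss'+a'^2)}{ss'(s+s')^2}\ge\frac{(a+a')^2}{(s+s')^2}=\Big(1+\frac\Delta{s+s'}\Big)^2.$$

Adding the two inequalities gives $2N\log\{1+\Delta/(s+s')\}\le4L$, so $\Delta\le\rho(s+s')$. The intervals $[\nu-\rho s,\nu+\rho s]$ therefore intersect pairwise, and all of them contain $T(w)$.

Admissibility is a closed condition on $(w,\nu,s)$ for $s>0$. Each set $\{T>x\}$ is thus the projection of a $\sigma$-compact set, and is Borel. □

**Lemma 5.** *Fix $s>0$. Suppose $w-\mu$ consists of a fixed prefix $x$ with $\|x\|_*\le s$, followed by martingale differences whose total conditional variance is at most $2Ls^2$. Either part may be empty. Then $\Pr\{|T(w)-\mu|>\rho s\}\le42L^2e^{-L}$.*

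*Proof.* Take $\nu=\mu$ in (17). The prefix contributes at most $2$. Let $\Psi(\theta)$ be the contribution of the martingale part, for either sign. By Lemma 4, it suffices to show that $\Psi(\theta)\le L-2+2L\theta$ for all $\theta$.

Each argument of a logarithm has conditional mean $1+\theta v_t/s^2\le e^{\theta v_t/s^2}$, where $v_t$ is the conditional variance. Hence $\mathbb Ee^{\Psi(\theta)}\le e^{2L\theta}$. Let $\theta_i=e^{-i/L}$. Outside an event of probability $2e^3L^2e^{-L}$, both signs satisfy

$$\Psi(\theta_i)\le L-3+2L\theta_i\qquad(1\le i\le L^2).$$

The function $\Psi$ is concave and $\Psi(0)=0$. So for $\theta_i\le\theta<\theta_{i-1}$,

$$\Psi(\theta)\le\frac\theta{\theta_i}\Psi(\theta_i)\le e^{1/L}(L-3)+2L\theta\le L-2+2L\theta.$$

For $\theta<e^{-L}$, use (18). Its bracket has expectation at most $2\sqrt{2L}+2L\le4L$. Outside an event of probability $4Le^{-L}$, the bracket is at most $e^L$, and then $\Psi(\theta)\le1$ for all such $\theta$. Finally, $2e^3L^2+4L\le42L^2$. □

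### B.3 Passing to the realized variance

**The estimator.** Let $h=\lfloor k/(L+2)\rfloor\ge2$. Split the first $(L+2)h$ rounds into consecutive blocks $J_0,\dots,J_{L+1}$ of length $h$. Compute the pilot $P$ on $J_0$.

For $1\le a\le L+1$, let $T_a$ be $T$ applied to all blocks except $J_0$ and $J_a$. Thus $N=Lh$ and $\rho=e^{2/h}-1\in[2/h,4/h]$. Define

$$A_a(\nu)=\sum_{i=1}^a\|(W_t-\nu)_{t\in J_i}\|_*,\qquad A=A_{L+1},\qquad\hat A=\min_\nu A(\nu),$$

with $A_0=0$. Lemma 4 and the triangle inequality give

$$|T_a-\nu|\le\rho A(\nu),\qquad|A(\nu)-A(\nu')|\le2h(L+1)|\nu-\nu'|.\tag{19}$$

The estimator $T_{k,\alpha}$ is the projection of $P$ onto

$$\mathcal I=\big[\min_aT_a-e^{-L}\rho\hat A,\ \max_aT_a+e^{-L}\rho\hat A\big].$$

**Three events.** Let $s$ range over the grid $\{e^{i/L}:i\in\mathbb Z\}$, and consider the following statements.

(E1) $|P-\mu|\le45e^{L/2}\sqrt{\Sigma_h}/h$.

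(E2) If $V\le2Ls^2\le e^{5L}\Sigma_h$, then $A(\mu)\le e^Ls/L$ and $|T_a-\mu|\le\rho s$ for all $a$.

(E3) For each $a$, if $V\le2Ls^2$ and $A_{a-1}(\mu)\le s<A_a(\mu)\le e^{3L}s$, then $|T_a-\mu|\le\rho s$.

Lemma 3 bounds the failure probability of (E1) by $102e^{-L}$.

For (E2), condition on $\mathcal H_h$. Since $V\ge\Sigma_h$, only grid points with $\Sigma_h\le2Ls^2\le e^{5L}\Sigma_h$ matter. They are now fixed, and there are at most $3L^2$ of them. For each, stop at $v=2Ls^2$ and apply Lemma 5 to every $T_a$, with an empty prefix. Moreover, (16) and Minkowski's inequality give

$$\mathbb E[A(\mu)^2\mathbf 1\{V\le v\}\mid\mathcal H_h]\le4(L+1)^2v.$$

Markov's inequality then controls $A(\mu)$. In total, (E2) fails with probability at most $CL^5e^{-L}$.

For (E3), condition on the history at the end of $J_a$. This fixes $A_{a-1}(\mu)$ and $A_a(\mu)$, and leaves at most $3L^2+1$ relevant grid points. For each, the blocks $J_1,\dots,J_{a-1}$ form a fixed prefix of norm at most $s$. Stop the blocks after $J_a$ at $v=2Ls^2$ and apply Lemma 5. Summing over $s$ and $a$ again gives at most $CL^5e^{-L}$.

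All three statements therefore hold with probability at least $1-C_1L^5e^{-L}$, for a universal $C_1$. Assume from now on that they hold.

On $\{V=0\}$, all observations equal $\mu$ almost surely, and $\mathcal I=\{\mu\}$. Otherwise, let $s_V$ be the smallest grid point with $2Ls_V^2\ge V$.

**The interval comes close to the mean.** We claim that

$$\operatorname{dist}(\mu,\mathcal I)\le\rho s_V.\tag{20}$$

Suppose not. Then $D=\min_a|T_a-\mu|$ exceeds $\rho s_V+e^{-L}\rho\hat A$. Let $s$ be the largest grid point with $\rho s<D$. It follows that

$$s\ge s_V,\qquad D\le2\rho s,\qquad\hat A\le2e^Ls.$$

By (19), a minimizer of $A$ lies within $D+\rho\hat A\le4e^L\rho s$ of $\mu$. Using (19) again, with $\rho h\le4$,

$$A(\mu)\le\{2+32(L+1)\}e^Ls\le e^{3L}s.$$

On the other hand, $\rho s<D\le\rho A(\mu)$, so $A(\mu)>s$. Let $a$ be the first index with $A_a(\mu)>s$. Then (E3) gives $|T_a-\mu|\le\rho s<D$, a contradiction. This proves (20).

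**Conclusion of Theorem 2.** If $V\le e^{4L}\Sigma_h$, then (E2) applies to $s_V$. Every point of $\mathcal I$ is then within $(1+1/L)\rho s_V$ of $\mu$.

If $V>e^{4L}\Sigma_h$, then (E1) and $L\ge4$ give

$$|P-\mu|\le45e^{-3L/2}\sqrt V/h\le(2/h)\sqrt{V/(2L)}\le\rho s_V.$$

The projection of $P$ lies between $P$ and any point of $\mathcal I$. By (20), it is within $\rho s_V$ of $\mu$.

In both cases, the error is at most

$$\Big(1+\frac1L\Big)e^{1/L}(e^{2/h}-1)\sqrt{\frac V{2L}}\le\Big(1+\frac CL+\frac{CL}k\Big)\frac{\sqrt{2VL}}k.$$

Choose $L$ as the smallest integer $L\ge4$ with $C_1L^5e^{-L}\le\alpha$. Then $L=\ell+O(\log(1+\ell))$, and $k\ge C\ell$ ensures $h\ge2$. This gives (12). □

## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Theorem 3

Sample with replacement. Each of several *special* questions has probability $\tau/n$, and the other questions share the remaining probability equally. Let $\mathcal G$ consist of all binary vectors supported on the special questions, and draw $y$ uniformly from $\mathcal G$. It suffices to bound the failure probability under this prior. If $g\in\mathcal G$ is within Hamming distance $h$ of $y$, then $V_g\le kh/(n\tau)$.

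Condition on the log and on the estimator's randomness. The posterior of $y$ is uniform on the vectors consistent with the log. Call a consistent vector $y$, with mean $\mu(y)$, *bad* if some $g\in\mathcal G$ within Hamming distance $h$ of it has $|\hat\mu(g)-\mu(y)|\ge h/(2n)$.

Suppose two consistent vectors satisfy $y\le y'$ coordinatewise and differ in exactly $h$ coordinates. Their means differ by $h/n$. Taking $g=y'$ shows that at least one of them is bad.

Let $D=\lfloor\log_2j\rfloor$, and note that $\ell\ge6$.

**Case $D\le6\ell$.** Here $\Lambda_0\le4\ell$. Use one special question, with $n=\lceil4\tau k/\ell\rceil\ge4$ and $h=1$. The special question is never drawn with probability $(1-\tau/n)^k\ge e^{-\ell/2}$. Thus $y$ is bad with probability at least $e^{-\ell/2}/2>\alpha$. The corresponding $g$ has $V_g\le\ell/(4\tau^2)$ and error at least $\ell/(10\tau k)$.

**Case $D>6\ell$.** Here $\Lambda_0\le2\sqrt{\ell\log j}$. Use $D$ special questions and $n=\lceil8\tau k\rceil>D$. The expected number of special draws is at most $D/8$. With probability at least $3/4$, the number $N$ of undrawn special questions is therefore at least $D/2$. Set

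$$r=\lfloor\ell/6\rfloor,\qquad q=\lfloor D/(2r)\rfloor\ge18,\qquad h=\lfloor r\sqrt q/4\rfloor\ge1.$$

Then $\sqrt{rD}/16\le h\le\sqrt{\ell\log j}$, so $h$ has the order of $\Lambda_0$.

Condition on a log with $N\ge D/2$. The consistent vectors form a cube $\{0,1\}^N$. Let $p_a$ be the fraction of bad vectors among those with $a$ ones, and put $\pi_a=2^{-N}\binom Na$. A uniformly random maximal chain meets each level in a uniform point, so $p_a+p_{a+h}\ge1$ for $0\le a\le N-h$. Hence

$$\sum_ap_a\pi_a\ge\frac12\sum_{a=0}^{N-h}\min(\pi_a,\pi_{a+h})\ge\frac12\Pr\{\operatorname{Bin}(N,1/2)\ge N/2+h\}.$$

Split the $N$ bits into $r$ groups, each of size at least $q$. A sum $S$ of $q'$ independent random signs has $\mathbb ES^4\le3q'^2$. The Paley–Zygmund inequality and symmetry give $\Pr\{S\ge\sqrt{q'}/2\}\ge3/32>e^{-3}$. So with probability at least $e^{-3r}$, the number of ones in every group exceeds half its size by at least $\sqrt q/4$. The binomial tail above is thus at least $e^{-\ell/2}$.

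Overall, $y$ is bad with probability at least $\frac38e^{-\ell/2}>\alpha$. The corresponding $g$ has $V_g\le h/(8\tau^2)\le\Lambda_0/\tau^2$ and error at least $h/(18\tau k)$. □

### C.2 Proof of Proposition 1

**Part (i).** Use the construction above with $D=\lfloor\log_2j\rfloor$ special questions and $n=\lceil8\tau k\rceil$. Let $y$ equal one on every special question. Let $F$ reproduce the queried answers and predict zero elsewhere, so that $F\in\mathcal G$.

All observed residuals vanish. Every contribution equals the mean of $F$, and ASA-LV returns that value. With probability at least $3/4$, there are $N\ge D/2$ undrawn special questions. The error is then $N/n\ge N/(9\tau k)$, while $\bar V_F\le N/\tau^2$. Both claimed bounds follow.

**Part (ii).** Let $c$ be the calibration mass. Take independent random signs until the first time $t$ at which their sum exceeds $(K+2c)\sqrt t$, and take zeros afterwards. The conditional mean is always zero, and the stopping time is almost surely finite by the law of the iterated logarithm.

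Once this time is at most $k$, it equals $V$. The sample mean then exceeds $(K+2c)\sqrt V/k$. Lee–Valiant aggregation removes total weight at most $c$ from deviations of size at most $2$, so it differs from the sample mean by at most $2c/k$. Since $V\ge1$, its error exceeds $K\sqrt V/k$. □
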